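\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Stationary statistics of a linear stochastic system:\\
a test for third moments, and undecidability\\ of a fourth-moment constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

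\begin{abstract}
For a controllable linear stochastic system whose noise excites every control channel, the stationary covariances that feedback can maintain are described by a Lyapunov-like equation. We determine how far such a description extends to higher moments. It extends to order three: a list of moments with positive definite covariance can be maintained exactly when it satisfies finitely many linear equations. It does not extend to order four. For one fixed system of inertial particles, of sufficiently large dimension and with identical noise and control channels, no algorithm decides from an integer quartic form $p$ whether feedback can maintain zero mean, identity covariance and $\E\{p(x)\}\le-1$. This follows from a lower bound, sharp in its exponent, on the fourth moment of the state in terms of the smallest solution of a Diophantine system. With ten degrees of freedom, the maintainable moments up to order four already fail to form a semialgebraic set. For a fixed noise-free system driven by a stationary external input, we prove undecidability even when all moments up to order four are prescribed. An example shows the new obstruction for one particle in the plane.
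\end{abstract}

\section{Introduction}
Let $(A,B)$ be a controllable pair, and suppose that an input $u$ keeps the state $x(t)\in\mR^n$ of
\begin{equation}\label{eq:system}
dx(t)=Ax(t)dt+Bu(t)dt+B_1dw(t)
\end{equation}
stationary, where $w$ is a standard Wiener process. Write $\Pi$ for the orthogonal projection onto $\cR(B)^\perp$, with $\cR$ denoting range. The equation for $\Pi x$ does not contain the input. Whatever the input is, the mean $\bar x$ therefore satisfies $\Pi A\bar x=0$, and the covariance $\Sigma$ satisfies
\begin{equation}\label{eq:lyap}
\Pi(A\Sigma+\Sigma A'+B_1B_1')\Pi=0.
\end{equation}
For the same reason, the moments up to any order $k$ obey the linear \emph{balance equations}
\begin{equation}\label{eq:balance}
\E\{\cL f(x)\}=0\quad\text{for all polynomials $f$ with $\deg f\le k$ and $B'\nabla f\equiv0$},
\end{equation}
where $\cL f:=(Ax)'\nabla f+\frac12\tr(B_1B_1'\nabla^2f)$.

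At order two there is no other obstruction. Chen, Georgiou and Pavon \cite[Theorem 4]{CGP} show that, if $\cR(B)\subseteq\cR(B_1)$, every $\Sigma>0$ satisfying \eqref{eq:lyap} is the stationary covariance under some feedback $u=-Kx$ with $A-BK$ Hurwitz. They also relate these covariances to the ones produced by colored noise in open loop, and they show that over a finite horizon every $\Sigma>0$ can be reached \cite[Theorem 3]{CGP}, \cite{addendum}.

Skewness and kurtosis are the next statistics that one may wish to assign, since they govern asymmetry and large excursions. Nonlinear feedback can shape both. We ask whether the assignable values still admit a finite test, and find that the dividing line lies between orders three and four.
\begin{itemize}
\item If $\cR(B)\subseteq\cR(B_1)$ and $\Sigma>0$, the equations \eqref{eq:balance} are sufficient at order three (Theorem \ref{thm:three}).
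\item If $\cR(B)=\cR(B_1)$ and $\rank[B,AB]-\rank B$ exceeds an absolute constant, then adding one fourth-order inequality to the covariance specification makes feasibility undecidable. The system and the covariance stay fixed. On feasible instances, the least fourth moment of the state has no computable upper bound (Theorem \ref{thm:four} and Corollary \ref{cor:main}).
\item For a fixed noise-free system with a stationary external input, assignability of a complete rational list of moments up to order four is undecidable (Theorem \ref{thm:external}).
\end{itemize}

Stationary covariance assignment goes back to Hotz and Skelton \cite{HS}, and its open-loop counterpart to Georgiou \cite{G}. Much of the progress after \cite{CGP} concerns a finite horizon. It includes existence of optimal controls and controllability for time-varying systems \cite{LT1,LT2}, and numerical steering of densities and of higher moments \cite{BECH,QO}. Balance equations combined with semidefinite constraints give bounds on moments of any order \cite{LGS}. Our results show that, for the systems in the second item, no finite relaxation of this kind describes the fourth moments exactly. We know of no earlier characterization at order three, or undecidability result at any order, for stationary assignment.

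Undecidability is known for switched systems \cite{BT}, and for translation-invariant random fields on a two-dimensional lattice \cite{WN}. Here there is a single time variable, and the plant is linear and controllable. Two ideas in our proof have earlier sources. Periodic functions were used to encode integers by Richardson \cite{R}, and in algebraic differential equations by Adler \cite{A}. Hatami and Norine \cite{HN} turned Hilbert's tenth problem into a linear inequality between graph densities by means of a penalty. Exact differential constraints are of no direct use to us, because noise violates them. The main step is an estimate, valid for every path, in which a fixed quartic penalty enforces integrality at all frequencies and amplitudes (Proposition \ref{prop:window}).

Section \ref{sec:form} formulates the problems and constructs feedback laws from periodic motions. Section \ref{sec:main} treats orders three and four, and then external inputs. Section \ref{sec:example} gives the example, and the Appendix contains a lemma on cubic forms.

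\section{Stationary assignment of moments}\label{sec:form}

\subsection{Formulation}
Call a probability law \emph{maintainable} if it is invariant for \eqref{eq:system} under some globally Lipschitz feedback $u=u(x)$. Let $\cM_k$ be the set of lists of moments up to order $k$ of maintainable laws for which these moments are finite.

\begin{problem}\label{prob:list}
Describe $\cM_k$.
\end{problem}

\begin{problem}\label{prob:one}
Fix $\Sigma>0$ satisfying \eqref{eq:lyap}. Given a quartic form $p$, decide whether some maintainable law with finite fourth moments has zero mean, covariance $\Sigma$ and $\E\{p\}\le-1$.
\end{problem}

The choice of controller class will not matter. Our constructions use a linear gain plus a bounded smooth term. Our lower bound holds for every stationary regime, so it also covers controllers with memory or randomization.

\subsection{Feedback from periodic motions}
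A \emph{cycle} is a periodic solution $\gamma$ of $\dot\gamma=A\gamma+Bu$ with a bounded, piecewise continuous, periodic input. Real multiples of cycles are cycles. We write $\langle f\rangle_\gamma$ for the average of $f(\gamma(t))$ over a period. A random vector $\xi$ is \emph{cyclic} if it is obtained by choosing one of finitely many cycles at random and evaluating it at a uniformly distributed phase. Averaging the derivative of $\Pi\gamma\gamma'\Pi$ shows that $\Gamma:=\E\{\xi\xi'\}$ satisfies
\begin{equation}\label{eq:homog}
\Pi(A\Gamma+\Gamma A')\Pi=0.
\end{equation}

\begin{prop}\label{prop:feedback}
Assume $\cR(B)\subseteq\cR(B_1)$, and let $\Sigma>0$ satisfy \eqref{eq:lyap}. Let $\xi$ be cyclic, and let $\alpha$ be a scalar random variable with finitely many values, $\E\{\alpha\}=0$ and $\E\{\alpha^2\}=\epsilon$. Suppose that $S:=\Sigma-\epsilon\Gamma>0$, and let $\zeta\sim\cN(0,S)$, with $\xi,\alpha,\zeta$ independent. Then the law of
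\begin{equation}\label{eq:mix}
x=\alpha\xi+\zeta
\end{equation}
has zero mean and covariance $\Sigma$. It is maintained by a feedback $u=-Kx+g(x)$, where $A-BK$ is Hurwitz and $g$ is smooth, bounded and Lipschitz.
\end{prop}

\begin{IEEEproof}
The mean and covariance are immediate. By \eqref{eq:homog}, $S$ satisfies \eqref{eq:lyap}. The result of \cite{CGP} quoted above gives $K$ such that $F:=A-BK$ is Hurwitz and $FS+SF'+B_1B_1'=0$.

The vector $y:=\alpha\xi$ is cyclic. Write its cycles as $\dot\gamma=F\gamma+Bb$, and let $b$ also denote the value of this input at the random phase. For a smooth compactly supported $f$,
\[
\E\{\nabla f(x)'(Fy+Bb)\}=0,\qquad
\E\{\nabla f(x)'F\zeta+\tfrac12\tr(B_1B_1'\nabla^2f(x))\}=0.
\]
The first identity averages the derivative of the periodic function $f(\gamma(t)+\zeta)$. The second is the invariance of $\cN(0,S)$, tested on $f(y+\cdot)$. Add the two and, as in Markovian projection \cite{Gy}, replace $b$ by $g(x):=\E\{b\mid x\}$. It follows that the law of $x$ annihilates the generator of the closed loop.

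Conditioning on $x$ reweights the law of the bounded pair $(y,b)$ by $\exp(x'S^{-1}y-\frac12y'S^{-1}y)$. Thus $g$ is smooth and bounded. Its Jacobian is the conditional covariance of $b$ and $S^{-1}y$, which is bounded too. Finally, for a diffusion with Lipschitz coefficients, a probability law that annihilates the generator on smooth compactly supported functions is invariant (Echeverr\'{\i}a's theorem, \cite[Theorem 4.9.17]{EK}).
\end{IEEEproof}

\section{Assignability of higher-order statistics}\label{sec:main}

\subsection{Third moments via state-feedback}

\begin{thm}\label{thm:three}
Let $(A,B)$ be controllable and $\cR(B)\subseteq\cR(B_1)$. A list of candidate moments up to order three, with covariance $\Sigma>0$, belongs to $\cM_3$ if and only if it satisfies \eqref{eq:balance} with $k=3$.
\end{thm}

\begin{IEEEproof}
For necessity, let $f$ be as in \eqref{eq:balance}, so that $f(x)=f(\Pi x)$. Put $f_R(x):=f(x)\chi(\Pi x/R)$, where $\chi$ is a smooth compactly supported function equal to one near the origin. Then $f_R$ and its derivatives are bounded and $B'\nabla f_R=0$. It\^o's formula and stationarity give $\E\{\cL f_R\}=0$. For $R\ge1$, $|\cL f_R|$ is at most a fixed multiple of $1+|x|^3$, so we may let $R\to\infty$.

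For sufficiency, linear $f$ give $A\bar x+B\bar u=0$ for some $\bar u$. Subtracting $(\bar x,\bar u)$ from $(x,u)$ preserves \eqref{eq:system} and \eqref{eq:balance}, so we take $\bar x=0$. Quadratic $f$ then give \eqref{eq:lyap}.

Regard the third moments as a linear functional $T$ on cubic forms. If $f$ is a cubic form with $B'\nabla f=0$, the trace term of $\cL f$ is linear and has zero mean. Hence $T((Ax)'\nabla f)=0$. By Lemma \ref{lem:null}, $T$ vanishes on the common kernel of the functionals $\langle\cdot\rangle_\gamma$, and is therefore a finite linear combination of them. Multiplying each cycle by the real cube root of its coefficient, we obtain $T=\sum_{j=1}^J\langle\cdot\rangle_{\gamma_j}$ with $J\geq1$.

Let $\xi$ choose among these cycles with equal probabilities. Let $\alpha$ have zero mean and the two values $\beta$ and $-\epsilon/\beta$, where $\beta>0$ solves $\beta-\epsilon/\beta=J/\epsilon$. Then $\E\{\alpha^2\}=\epsilon$ and $\E\{\alpha^3\}=J$. For small $\epsilon$, Proposition \ref{prop:feedback} applies, and for every cubic form $p$ the vector \eqref{eq:mix} has $\E\{p(x)\}=J\,\E\{p(\xi)\}=T(p)$.
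\end{IEEEproof}

\subsection{A lower bound at order four}
We now assume that
\begin{equation}\label{eq:assume}
(A,B)\text{ is controllable},\qquad \cR(B_1)=\cR(B),\qquad \rank[B,AB]-\rank B\ge d.
\end{equation}
The basic case is that of inertial particles with $d$ degrees of freedom,
\begin{equation}\label{eq:particles}
dq=v\,dt,\qquad dv=u\,dt+dw,\qquad q,v\in\mR^d,
\end{equation}
for which $\Sigma=I$ satisfies \eqref{eq:lyap}. In general, $(A,B)$ is feedback equivalent to decoupled chains of integrators, of which $\rank[B,AB]-\rank B$ have length at least two \cite{B}. Let $q=Cx$ collect the states farthest from the input in $d$ such chains, and put $v=CAx$. Then $CB=0$ and $CB_1=0$, so $dq=v\,dt$. Also, every smooth periodic $q(\cdot)$ comes from a cycle. We use only these two properties of $(q,v)$.

Let $D(k)=0$ be a finite system of equations of degree at most two in $k=(k_1,\dots,k_\ell)$, with integer coefficients. Let the integer $H\ge1$ bound the sum of the absolute values of all the coefficients, and set
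\[
N:=\inf\{(1+|k|^2)^{1/2}\mid k\in\mZ^\ell,\ D(k)=0\}\in[1,\infty].
\]
Take $d=3\ell+7$ and name the positions
\[
q=(\theta,z_0,\dots,z_\ell,h),\qquad
\theta=(\rho,r,s_1,s_2,\kappa)\in\mR^{4}\times\mR^\ell,\quad z_j\in\mC\cong\mR^2,\quad h\in\mR.
\]
Dotted letters denote the corresponding entries of $v$. With $\kappa_0:=r$, consider the quadratic forms
\begin{subequations}\label{eq:forms}
\begin{align}
&\rho^2-r^2-s_1^2-s_2^2-|\kappa|^2,\qquad \rho s_1-r^2,\qquad \rho s_2-s_1^2,\qquad r^2D(\kappa/r),\label{eq:fa}\\
&|z_j|^2-\rho^2,\qquad r\dot z_j-\ii\kappa_jz_j\qquad(0\le j\le\ell),\label{eq:fb}\\
&\rho(\rho-\re z_0)-s_1\sum_{j=1}^\ell(\rho-\re z_j)-h^2.\label{eq:fc}
\end{align}
\end{subequations}
Let $G(q,v)$ be $|\theta|^2|\dot\theta|^2$ plus the sum of the squared moduli of all these forms. It is a quartic form with integer coefficients.

When $G=0$ and $r\neq0$, the vector $\theta$ is constant and $z_j$ rotates at frequency $\kappa_j/r$. By \eqref{eq:fc}, every $z_j$ equals $\rho$ whenever the clock $z_0$ does, so the frequencies are integers. The variable $s_2$ becomes small when the frequencies are large. The next statement shows that it is small enough to be dominated by the cost of any false solution.

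\begin{prop}\label{prop:window}
There is a constant $c_0$, depending only on $\ell$, such that every $C^1$ path $q:[0,4\pi]\to\mR^d$ satisfies
\begin{equation}\label{eq:window}
s_2(0)^4\le c_0H^6\int_0^{4\pi}G(q,\dot q)\,dt+c_0N^{-16}|\theta(0)|^4.
\end{equation}
If $N<\infty$, there is a smooth periodic path along which $G=0$, $|q|^2\le\ell+5$ and $s_2^4\ge3^{-8}N^{-16}$.
\end{prop}

\begin{IEEEproof}
We begin with the periodic path. Let $k$ attain $N$, and let $r\in(0,1)$ solve $r^2N^2+r^4+r^8=1$. Then $r^2\ge1/(3N^2)$ and $r^2|k|^2<1$. Take
\[
\theta=(1,r,r^2,r^4,rk),\qquad z_0=e^{\ii t},\qquad z_j=e^{\ii k_jt},\qquad
h=\sqrt2\,\sin\frac t2\,\Bigg(1-r^2\sum_{j=1}^\ell\frac{\sin^2(k_jt/2)}{\sin^2(t/2)}\Bigg)^{1/2}.
\]
The $j$th quotient is a trigonometric polynomial bounded by $k_j^2$, so $h$ is smooth and $4\pi$-periodic. All the forms \eqref{eq:forms} vanish, and the stated bounds hold.

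We turn to \eqref{eq:window}, which is trivial if $\theta(0)=0$. Both sides are homogeneous of degree four, so we normalize $|\theta(0)|^2=2$ and $\rho(0)\ge0$. Put $\delta:=(\int_0^{4\pi}G\,dt)^{1/2}$. Since $s_2(0)^4\le4$, we may assume that $\delta$ is below a small constant. All constants, including those in $O(\cdot)$, depend only on $\ell$.

\emph{Step 1: the parameters are almost constant.} We have $\int|\theta||\dot\theta|\,dt=O(\delta)$. This gives first $|\theta(t)|^2=2+O(\delta)\ge1$, and then $\theta(t)=\theta(0)+O(\delta)$ on $[0,4\pi]$. From now on, entries of $\theta$ without an argument are evaluated at $t=0$. At some time $t_1$ we have $G\le\delta^2$. Transferring \eqref{eq:fa} from $t_1$ to $0$ yields
\begin{equation}\label{eq:param}
\rho=1+O(\delta),\qquad s_1=r^2+O(\delta),\qquad s_2=r^4+O(\delta),\qquad r^2D(\kappa/r)=O(H\delta).
\end{equation}
In particular $s_2^4=O(r^{16}+\delta^2)$. Let $c\in(0,1)$ be a small constant, chosen below. If $cr^8\le H^3\delta$, then \eqref{eq:window} follows. It therefore suffices to prove that
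\begin{equation}\label{eq:small}
H^3\delta<cr^8
\end{equation}
implies $N=O(1/|r|)$. The constants in $O(\cdot)$ will not depend on $c$.

\emph{Step 2: the oscillators are almost harmonic.} Assume \eqref{eq:small}, and recall that $|r|\le\sqrt2$. For small $c$ we have $|r(t)|\ge|r|/2>0$. Put $k_j:=\kappa_j/r$, so that $k_0=1$, $k_j=O(1/|r|)$ and
\[
\kappa_j(t)/r(t)=k_j+O(\delta/r^2).
\]
By \eqref{eq:fb}, $|z_j(t_1)|=1+O(\delta)$ and
\[
\dot z_j=\ii\frac{\kappa_j(t)}{r(t)}z_j+e_j(t),\qquad \int_0^{4\pi}|e_j|\,dt=O(\delta/|r|).
\]
The transition function of this scalar equation has modulus one. Variation of constants from $t_1$ gives real phases $\varphi_j$ such that, uniformly on $[0,4\pi]$,
\begin{equation}\label{eq:harm}
z_j(t)=e^{\ii(k_jt+\varphi_j)}+O(\delta/r^2).
\end{equation}

\emph{Step 3: the frequencies are almost integers.} Define
\[
\Phi(t):=r^2\sum_{j=1}^\ell\big(1-\cos(k_jt+\varphi_j)\big)-\big(1-\cos(t+\varphi_0)\big).
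\]
By \eqref{eq:param} and \eqref{eq:harm}, the form \eqref{eq:fc} equals $-\Phi-h^2+O(\delta/r^2)$. Its $L^2$ norm is at most $\delta$, and $h^2\ge0$. Hence
\begin{equation}\label{eq:pos}
\int_0^{4\pi}\max(\Phi,0)^2dt=O(\delta^2/r^4).
\end{equation}
Let $t_*\in[0,4\pi]$ satisfy $t_*+\varphi_0\in2\pi\mZ$. Then $\Phi(t_*)=r^2\Delta$, where
\[
\Delta:=\sum_{j=1}^\ell\big(1-\cos(k_jt_*+\varphi_j)\big)\in[0,2\ell].
\]
Since $|\dot\Phi|\le r^2\sum_{j\ge1}|k_j|+1=O(1)$, we have $\Phi\ge r^2\Delta/2$ on a subinterval of $[0,4\pi]$ whose length is at least a constant times $r^2\Delta$. Thus \eqref{eq:pos} gives $\Delta^3=O(\delta^2/r^{10})$.

Now $1-\cos\varphi\ge(2/\pi^2)\operatorname{dist}(\varphi,2\pi\mZ)^2$. So each $k_jt_*+\varphi_j$ is within $O(\eta)$ of $2\pi\mZ$, where $\eta:=(\delta/|r|^5)^{1/3}$. The interval contains two such times $t_*$ at distance $2\pi$. Subtracting, we obtain $\operatorname{dist}(k_j,\mZ)=O(\eta)$.

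\emph{Step 4: rounding.} Let $\hat k\in\mZ^\ell$ be nearest to $k=(k_1,\dots,k_\ell)$. Both vectors have norm $O(1/|r|)$, so the Jacobian of $D$ is $O(H/|r|)$ on the segment between them. By \eqref{eq:param} and \eqref{eq:small},
\[
|D(\hat k)|=O\Big(\frac{H\delta}{r^2}\Big)+O\Big(\frac{H\eta}{|r|}\Big)
=O(c)+O\Big(\Big(\frac{H^3\delta}{r^8}\Big)^{1/3}\Big)=O(c^{1/3}).
\]
Choose $c$ so that this is less than one. As $D(\hat k)$ is an integer vector, it vanishes. Therefore $N=O(1/|r|)$, as required.
\end{IEEEproof}

Fix an integer $M\ge4\pi c_0$, depending only on $\ell$, and define the integer quartic form
\begin{equation}\label{eq:p}
p_D(q,v):=MH^6\,G(q,v)-s_2^4.
\end{equation}

\begin{thm}\label{thm:four}
Let the system satisfy \eqref{eq:assume} with $d=3\ell+7$, and let $\Sigma>0$ satisfy \eqref{eq:lyap}.
\begin{itemize}
\item[(i)] Every stationary process $(q,v)$ with continuous paths, finite fourth moments and $dq=v\,dt$ satisfies
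\[
\E\{p_D\}\ge-c_0N^{-16}\,\E\{|q|^4\}.
\]
In particular, $\E\{p_D\}\ge0$ if $D$ has no integer zero.
\item[(ii)] If $D$ has an integer zero, then for every $\tau>0$ there is a maintainable law with all moments finite, zero mean and covariance $\Sigma$, such that
\[
\E\{p_D\}\le-\tau,\qquad \E\{|q|^4\}\le c_1N^{16}(\tau+H^8).
\]
The constant $c_1$ depends only on $\ell$, the system and $\Sigma$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
For (i), apply \eqref{eq:window} to each path and take expectations. By stationarity, the integral has mean $4\pi\E\{G\}$.

For (ii), let $\gamma$ be a cycle that produces the periodic path of Proposition \ref{prop:window}, and let $\xi$ be its value at a random phase. Given $L>0$, let $\alpha=\pm\sqrt{L/\epsilon}$ with probability $\epsilon^2/(2L)$ each, and $\alpha=0$ otherwise. Then $\E\{\alpha^2\}=\epsilon$ and $\E\{\alpha^4\}=L$. Proposition \ref{prop:feedback} applies for small $\epsilon$. For any quartic form $f$, the vector \eqref{eq:mix} satisfies
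\[
\lim_{\epsilon\to0}\E\{f(x)\}=L\langle f\rangle_\gamma+\int f\,d\cN(0,\Sigma).
\]
We have $\langle p_D\rangle_\gamma\le-3^{-8}N^{-16}$ and $\langle|q|^4\rangle_\gamma\le(\ell+5)^2$. The Gaussian integral of $p_D$ is at most $c_2H^8$, with $c_2$ independent of $D$. Take $L=3^8N^{16}(\tau+c_2H^8+1)$, and then $\epsilon$ small.
\end{IEEEproof}

Thus, for $\tau\ge H^8$, the infimum of $\E\{|q|^4\}$ over maintainable laws with zero mean, covariance $\Sigma$ and $\E\{p_D\}\le-\tau$ equals $\tau N^{16}$ up to constant factors.

\subsection{Absence of a test at order four}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M}, there is an integer polynomial $P$ such that the set $W$ of natural numbers $a$ for which $P(a,k_2,k_3,\dots)=0$ has an integer solution is undecidable. Introduce a new unknown for each product needed to evaluate $P(k_1,k_2,\dots)$, and append the equation $k_1-a=0$. This produces systems $D_a$ of degree at most two, in a fixed number $\ell_0$ of unknowns, which have an integer zero exactly when $a\in W$. Put $d_0:=3\ell_0+7$.

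\begin{cor}\label{cor:main}
Fix a system satisfying \eqref{eq:assume} and a matrix $\Sigma>0$ satisfying \eqref{eq:lyap}; for instance, \eqref{eq:particles} and $\Sigma=I$.
\begin{itemize}
\item[(i)] If $d\ge d_0$, Problem \ref{prob:one} is undecidable for integer quartic forms in $(q,v)$. This remains so under the promise that the infimum of $\E\{p\}$, over maintainable laws with zero mean, covariance $\Sigma$ and finite fourth moments, is either nonnegative or $-\infty$.
\item[(ii)] If $d\ge d_0$, no computable function of $p$ bounds the infimum of $\E\{|q|^4\}$ over the solutions of Problem \ref{prob:one} on all feasible instances.
\item[(iii)] If $d\ge10$, neither $\cM_4$ nor its closure is semialgebraic. In particular, neither can be described by finitely many rank conditions and polynomial matrix inequalities, even with auxiliary variables.
\end{itemize}
\end{cor}

\begin{IEEEproof}
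The integer $M$ is the same for all $a$, so $p_{D_a}$ is computable from $a$. Part (i) now follows from Theorem \ref{thm:four}. A bound as in (ii) would, by Theorem \ref{thm:four}(i), give a computable bound on $N$ for $a\in W$. A finite search would then decide $W$.

For (iii), take $\ell=1$, $D(k)=2k-b$ and $H=3+b^2$. Formula \eqref{eq:p} defines a form $p_b$ that is polynomial in the real parameter $b$. Consider the set of $b$ for which some list in $\cM_4$ gives $p_b$ a negative mean. It is unchanged if $\cM_4$ is replaced by its closure. By Theorem \ref{thm:four}, it contains every even integer and no odd integer. If $\cM_4$ or its closure were semialgebraic, the Tarski--Seidenberg theorem would make this set a finite union of points and intervals, which is impossible.
\end{IEEEproof}

In \cite{CGP} the stationary problem is linked to Willems' theory of quadratic integral costs \cite{W}. For a quadratic form $p$, the inequality $\oint p(q,\dot q)\,dt\ge0$ over all smooth periodic paths reduces to a frequency-domain test. By Proposition \ref{prop:window}, averaged over the starting time, this inequality holds for $p_{D_a}$ exactly when $a\notin W$. Its validity is therefore undecidable for integer quartic forms and paths in $\mR^{d_0}$.

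\subsubsection*{Complete lists of moments via external input}
Problem \ref{prob:one} constrains only one fourth-order statistic. When the state is driven by an external input alone, we can prescribe all of them. Consider the stable system
\begin{equation}\label{eq:ext}
\dot q=v,\qquad \dot v=-q-v+u,\qquad q,v\in\mR^d.
\end{equation}

\begin{thm}\label{thm:external}
There is a $d$ for which the following is undecidable. Given a rational list indexed by the monomials of degree at most four in $(q,v)$, is it the list of moments of a stationary solution of \eqref{eq:ext}, for some stationary input with continuous paths?
\end{thm}

\begin{IEEEproof}
Let $D_a$ have $J$ components. We now name the positions $k\in\mR^{\ell_0}$; $z_0,z_j,y_j\in\mC$ for $1\le j\le\ell_0$; $b,c\in\mR^J$; and $h,\lambda\in\mR$. Consider the equations of degree at most two
\begin{equation}\label{eq:exact}
\begin{gathered}
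\dot k=0,\quad |z_0|^2=1,\quad \dot z_0=\ii z_0,\quad \dot z_j=\ii k_jz_j,\quad z_j-1=(z_0-1)y_j,\\
b=D_a(k),\qquad c=\lambda b,\qquad |c|^2+h^2=1.
\end{gathered}
\end{equation}
Along any solution, $z_0=1$ at two times $2\pi$ apart, and $z_j=1$ at both. Hence $k\in\mZ^{\ell_0}$. If $a\notin W$, it follows that $|b|\ge1$ and $|\lambda|\le1$.

Conversely, every $k\in\mZ^{\ell_0}$ and $\lambda\in\mR$ with $|\lambda D_a(k)|\le1$ give a smooth stationary solution of \eqref{eq:exact}. Let $z_0$ rotate with a uniform random phase, put $z_j=z_0^{k_j}$, and let $y_j$ be the Laurent polynomial $(z_0^{k_j}-1)/(z_0-1)$. Keep the other positions constant, and give $h$ an independent symmetric sign. The input is $u=\ddot q+\dot q+q$.

Let $\fm_a(k,\lambda)$ be the list of moments of this process, including the moment of order zero. Only even powers of $h$ contribute. So for fixed $k$ the list is a polynomial in $(a,\lambda)$, with rational coefficients and degree at most four in each variable. Use this polynomial to define $\fm_a(k,\lambda)$ for all $\lambda$. As $k$ varies, these polynomials lie in a fixed finite-dimensional space. They are therefore spanned by those with $k$ in a finite set $\mathcal K$, which does not depend on $a$.

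Given $a$, choose five distinct rational values of $\lambda$ with $|\lambda D_a(k)|\le1$ for all $k\in\mathcal K$. Together with $\mathcal K$, they give finitely many realizable lists $\fm^1,\dots,\fm^I$. By interpolation in $\lambda$, their span $V$ contains every $\fm_a(k,\lambda)$. Let $\bar\fm$ be their arithmetic mean, and let $\mathfrak e$ be the list with entry one at $\lambda^4$ and zero elsewhere. The list $\fm:=\bar\fm+2\mathfrak e$ is rational and computable from $a$. We claim that it is realizable exactly when $a\in W$.

Suppose that a stationary process realizes $\fm$. The squared residual of each equation in \eqref{eq:exact} has zero mean under $\bar\fm$ and does not contain the monomial $\lambda^4$. Hence it has zero mean under $\fm$. By continuity, \eqref{eq:exact} holds almost surely for all times. Since $\E\{\lambda^4\}\ge2$, we must have $a\in W$.

Now suppose that $D_a(k)=0$ with $k$ integer. Then $\fm_a(k,\lambda)$ is realizable for every $\lambda$, and no other coordinate of the process depends on $\lambda$. Thus $\lambda^{-4}\fm_a(k,\lambda)\to\mathfrak e$ as $\lambda\to\infty$. It follows that $\mathfrak e\in V$, and that $\fm-2\lambda^{-4}\fm_a(k,\lambda)$ tends to $\bar\fm$ within $V$. Positive combinations of the spanning lists $\fm^i$ fill a neighborhood of $\bar\fm$ in $V$. So $\fm$ is a positive combination of realizable lists. The coefficients sum to one, by the entry of order zero, and the corresponding mixture of processes realizes $\fm$.
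\end{IEEEproof}

\begin{remark}
The lists in Theorem \ref{thm:external} have singular covariance, and that theorem does not apply to the noisy system \eqref{eq:particles}. For \eqref{eq:particles} we have shown that $\cM_4$ is not semialgebraic and that Problem \ref{prob:one} is undecidable, in the stated dimensions. We have not determined whether membership of a complete rational list in $\cM_4$ is decidable. Our constructions also need many inputs, and we make no claim at order four about single-input systems.
\end{remark}

\section{Example}\label{sec:example}
The balance equations already cease to be sufficient for one particle in the plane. Take \eqref{eq:particles} with $q,v\in\mC\cong\mR^2$, and put $\omega(q):=2+\re q$. Let $\nu$ be the law on the six points
\[
q_j=e^{\ii\pi j/3},\qquad v_j=\ii\,\omega(q_j)q_j,\qquad j=0,\dots,5,
\]
with weights $(5,6,10,15,10,6)/52$, which are proportional to $1/\omega(q_j)$. Let $\mu_\epsilon:=\nu*\cN(0,\epsilon I)$.

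For this system, \eqref{eq:balance} reads $\E\{\nabla f(q)\cdot v\}=0$. If $\deg f\le4$, the derivative of $f(e^{\ii\varphi})$ is a trigonometric polynomial of degree at most four with no constant term. Its values at the six angles sum to zero, so $\nu$ satisfies the balance equations. Applying this to translates of $f$ shows that $\mu_\epsilon$ does too. By Theorem \ref{thm:three}, the moments of $\mu_\epsilon$ up to order three can be maintained. The whole law $\mu_\epsilon$ can be reached at any given time from a nondegenerate Gaussian: draw one of its six components at random, and steer to it by \cite[Theorem 3]{CGP}.

Nevertheless, for small $\epsilon$ its moments up to order four cannot be maintained. The average of $1/\omega$ on the unit circle is $1/\sqrt3$. Hence there is a smooth compactly supported $V(q)$ whose angular derivative on the circle is $1-\sqrt3/\omega$. The function $\omega-\sqrt3-\nabla V\cdot(\ii\omega q)$ is Lipschitz and vanishes on the circle, so it is bounded by a multiple of $\big||q|^2-1\big|$. Every stationary regime with finite fourth moments has $\E\{\nabla V\cdot v\}=0$. Therefore, with an absolute constant $c$,
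\[
\big|\E\{\omega(q)\}-\sqrt3\big|^2\le c\,\E\big\{(|q|^2-1)^2+|v-\ii\omega(q)q|^2\big\}.
\]
Both sides involve only moments up to order four. Under $\mu_\epsilon$ the right side is $O(\epsilon)$, whereas $\E\{\omega\}=45/26\ne\sqrt3$.

\section{Appendix}
The argument below is the usual construction of a storage function for a lossless system \cite{W2}. Linearity of the dynamics preserves the degree.

\begin{lemma}\label{lem:null}
Let $(A,B)$ be controllable, and let $p$ be a cubic form with $\langle p\rangle_\gamma=0$ for every cycle $\gamma$. Then $p=(Ax)'\nabla f$ for a cubic form $f$ with $B'\nabla f\equiv0$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma_x$ be the minimum-energy trajectory of $\dot x=Ax+Bu$ from $0$ to $x$ in unit time. It is linear in $x$, so $f(x):=\int_0^1p(\sigma_x(t))dt$ is a cubic form. Let $\eta$ be a trajectory from $x$ to $y$ with constant input $u$, and let $\beta$ be a trajectory from $y$ to $0$ with continuous input. The concatenations $(\sigma_x,\eta,\beta)$ and $(\sigma_y,\beta)$ both extend periodically to cycles. Hence $\int p(\eta(t))dt=f(y)-f(x)$. Dividing by the duration of $\eta$ and letting it tend to zero gives $p(x)=\nabla f(x)'(Ax+Bu)$ for all $x$ and $u$. Both assertions follow.
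\end{IEEEproof}

\end{document}
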